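# Finite Population Estimation with Bayesian Neural Networks when the Sampling Design is Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Bayesian neural network predictor of a finite population mean when no regression model holds and the design weights are unavailable. The network has normal working errors, an expected number of hidden units proportional to the sample size $n$, and output weights with prior standard deviation $n^{-2/3}$. We prove that its design error is of order $n^{-1/3}$, uniformly over all populations of bounded variance. The design must satisfy a Bernstein-type inequality, and its normalized weights must be bounded above and below and have bounded complexity as a network function of the auxiliary variables. Replacing a fixed working variance by a compactly supported prior costs a logarithmic factor. We also prove that, when the number of auxiliary variables may grow, no estimator that is not told the design has a better rate. Up to a logarithm, this is so even for stratified samples of one- and two-person households, if strata and households are not disclosed.

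**KEY WORDS:** Bayesian model averaging; Bayesian neural network; Design consistency; Internal bias calibration; Minimax rate; Unknown inclusion probabilities.

## 1. INTRODUCTION

The prediction approach to survey sampling fits a working model

$$y_t=g(x_t)+\epsilon_t \tag{1}$$

to a sample $D$ from a population of $N$ units, and estimates the population mean $\bar Y$ by

$$N^{-1}\Big\{\sum_{t\in D}y_t+\sum_{t\notin D}\hat g(x_t)\Big\}. \tag{2}$$

The standing objection to (2) is that, under unequal probability sampling, a wrong model leaves a bias that does not vanish in large samples (Hansen, Madow and Tepping 1983). Liang and Kuk (2004) take $\hat g$ to be the posterior mean of a Bayesian neural network (BNN) with a prior on its connections, and suggest that universal approximation partly answers the objection. Their analysis assumes that (1) holds and that $g$ is recovered in the limit. It leaves open whether the network protects an arbitrary population, in which there may be no learnable $g$.

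The established remedies use the design. Firth and Bennett (1998) show that (2) is design consistent if the fit makes the design-weighted residuals sum to zero, a property they call internal bias calibration. Montanari and Ranalli (2005) use neural networks in model calibration, and Dagdoug and Haziza (2026) review cross-fitted model-assisted estimators. These methods need the inclusion probabilities or estimates of them. Robins and Ritov (1997) show that an estimator which ignores these probabilities cannot be uniformly consistent when both they and $g$ are unrestricted.

More is known for independent observations. Ray and van der Vaart (2020) and Breunig, Liu and Yu (2025) obtain efficient Bayesian inference when the posterior contracts to the true regression. Bradic, Chernozhukov, Newey and Zhu (2019) study root-$n$ estimation under approximate sparsity. Closest to our work, Kim, Kern, Goldwasser, Kreuter and Reingold (2022) observe that residuals orthogonal to a class of functions protect against all sampling weights in that class. Błasiok, Gopalan, Hu, Kalai and Nakkiran (2024) show that networks minimizing the population loss have such a property for most network sizes, since otherwise a few more units would improve the fit. For independent draws and bounded responses, special sequential algorithms achieve orthogonality to a finite class at nearly the rate $n^{-1/2}$ (Gupta, Jung, Noarov, Pai and Roth 2022).

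In this paper the population is fixed, the selections may be dependent, and the estimator is an ordinary posterior mean, with no weighting, correction or sample splitting. Suppose that the unknown weights have network complexity at most $B$, where $1\le B\le n^{1/2}$. Under the conditions of section 2.1, and with the number of auxiliary variables unrestricted, we show that the minimax error has the exact order

$$(B^2/n)^{1/3},$$

and that a BNN with a prior scale chosen from $n$ and $B$ attains it. Known weights would give $n^{-1/2}$. To our knowledge, both the uniform design consistency of a BNN and this minimax rate are new.

Section 2 describes the model and states the upper bound. Section 3 applies it to two classes of weights. Section 4 gives the lower bound, and section 5 is a discussion. The proofs are in the Appendix.

## 2. ESTIMATION WITHOUT DESIGN WEIGHTS

### 2.1 Populations and Designs

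The vectors $x_1,\dots,x_N\in[-1,1]^p$ are known, and $y_1,\dots,y_N$ are fixed numbers. All probabilities refer to the random sample $D$. Let $I_t$ be the indicator of $t\in D$, and put

$$\pi_t=EI_t,\qquad n=\sum_t\pi_t,\qquad w_t=\frac{n}{N\pi_t}.$$

For a constant $d\ge2$, we assume the following.

**(C1)** $N^{-1}\sum_t(y_t-\bar Y)^2\le1$.

**(C2)** $1/d\le w_t\le d$ for all $t$.

**(C3)** $E\exp\{\sum_t(I_t-\pi_t)a_t\}\le\exp(d\sum_t\pi_ta_t^2)$ whenever $\max_t|a_t|\le1/d$.

Condition (C1) is the only assumption on the survey variable, so outliers are allowed.

Condition (C3) holds with $d=2$ for negatively associated indicators. To see this, separate the positive and negative parts of $a$ by the Cauchy–Schwarz inequality, and bound each moment generating function by that of independent indicators. This covers Poisson, simple random, stratified, conditional Poisson and Sampford sampling (Joag-Dev and Proschan 1983; Brändén and Jonasson 2012). If such a design selects whole clusters of at most $b$ units, (C3) holds with $d=2b$.

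### 2.2 The Bayesian Neural Network Model

The working model is (1) with independent $N(0,\sigma^2)$ errors and

$$g(x)=\alpha+\sum_{j=1}^M\beta_j\phi_j(x),\qquad \phi_j(x)=\tanh\Big(\gamma_{j0}+\sum_{i=1}^p\gamma_{ji}I_{\gamma_{ji}}x_i\Big). \tag{3}$$

The priors are independent.

- The bias $\alpha$ has a flat prior.
- The number $M$ of hidden units is Poisson with mean $\lambda$, where $n/d\le\lambda\le dn$.
- The output weights $\beta_j$ are $N(0,\sigma_\beta^2)$.
- Each connection indicator $I_{\gamma_{ji}}$ equals one with probability $1/(p+1)$. The $\gamma$'s are $N(0,\sigma_\gamma^2)$, with $\sigma_\gamma$ fixed.
- Either $\sigma^2$ is fixed in $[1/d,d]$, in which case we set $\ell=1$, or it has an arbitrary prior on that interval, in which case we set $\ell=\log n$.

Let $\bar y_{\rm BNN}$ be (2) with $\hat g$ the posterior mean of $g$, and let it be zero if $D$ is empty.

This is a version of the model of Liang and Kuk (2004), who also recommend a network size proportional to $n$. We put the Poisson prior on hidden units, use a flat bias, omit direct input-output connections, and take the normal limit of their $t$ errors. The essential change is that $\sigma_\beta$ will decrease with $n$.

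### 2.3 The Design Error

Let $\mu$ be the prior law of one hidden unit $\phi$, and let KL denote Kullback–Leibler divergence. Define the *complexity* of a vector $\tilde w=(\tilde w_t)$ by

$$\mathcal B(\tilde w)=\inf\Big\{A\sqrt{1+{\rm KL}(\kappa\|\mu)}:\ \tilde w_t=c_0+A\int\phi(x_t)\,d\kappa(\phi)\ \text{for all }t\Big\}. \tag{4}$$

The infimum is over $c_0\in\mathbb R$, $A\ge0$ and probability measures $\kappa$. This is the total output weight used by Barron (1993), with a charge for units that are unlikely under the prior. Write $\|a\|_N^2=N^{-1}\sum_ta_t^2$.

**Theorem 2.1** *Assume (C1)–(C3) and $\ell n\sigma_\beta^2\le d$. For each $\delta\in(0,1)$ there is a constant $C$, depending only on $d$ and $\delta$, such that for $n\ge C$ and every fixed vector $\tilde w$,*

$$|\bar y_{\rm BNN}-\bar Y|\le C\Big\{\frac{\mathcal B(\tilde w)}{n\sigma_\beta}+\|w-\tilde w\|_N+\ell n\sigma_\beta^2+\sqrt{\frac{\ell}{n}}\Big\} \tag{5}$$

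*with probability at least $1-\delta$. The same holds if $\mu$ is any probability law on functions bounded by one.*

In particular, suppose that $\mathcal B(w)\le B$ with $B\ge1$. The choice $\sigma_\beta=n^{-2/3}$ gives an error of at most $C(B+\ell)n^{-1/3}$. If $\ell B^2\le n$, then

$$\sigma_\beta=\{B/(\ell n^2)\}^{1/3}\quad\text{gives}\quad|\bar y_{\rm BNN}-\bar Y|\le C(\ell B^2/n)^{1/3}. \tag{6}$$

The constant does not depend on $N$, $p$ or the auxiliary values. The last sentence of the theorem covers sums of deep subnetworks or of trees.

The proof has two parts. First, the posterior is in equilibrium under the birth of a hidden unit. This forces its residuals to be nearly orthogonal in the sample to every $\tilde w$ of low complexity, so internal bias calibration holds approximately for all such designs at once. This part is a Bayesian counterpart of the argument of Błasiok *et al.* (2024).

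Second, orthogonality must be carried from the sample to the population. Adding up the sampling errors of the individual units would cost at least $n^{1/2}\sigma_\beta$ and lead to the rate $n^{-1/4}$. We obtain $n\sigma_\beta^2$ by comparing the posterior with a Poisson network determined by the whole population. The comparison borrows from mean field analysis (Nitanda 2024) and from localized PAC-Bayesian bounds (Catoni 2007).

## 3. TWO CLASSES OF DESIGN WEIGHTS

The first corollary identifies the role of universal approximation. The function that has to be approximated is the design weight, and the survey variable can be arbitrary.

**Corollary 3.1** *Fix $p$, $d$ and an equicontinuous family $\mathcal W$ of functions from $[-1,1]^p$ to $[1/d,d]$. Let $\sigma_\beta=n^{-2/3}$. Then $\bar y_{\rm BNN}-\bar Y\to0$ in probability as $n\to\infty$, uniformly over populations and designs that satisfy (C1)–(C3) and have $w_t=w(x_t)$ for some $w\in\mathcal W$.*

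The second allows many more auxiliary variables than observations. The analyst need not know which of them drive the selection.

**Corollary 3.2** *Assume (C1)–(C3) and*

$$w_t=c_0+\sum_jc_j\tanh(a_{j0}+a_j'x_t),\qquad\sum_j|c_j|\le A,$$

*where $A\ge1$, each $a_j$ has at most $k$ nonzero entries, $1\le k\le p$, and all $|a_{ji}|\le R$. Then the two bounds stated after Theorem 2.1 hold with*

$$B=A\,[k\{R^2+\log(np)\}]^{1/2},$$

*and with $C$ depending also on $\sigma_\gamma$.*

## 4. A LOWER BOUND FOR ALL ESTIMATORS

Call an estimator *design-blind* if it is a possibly randomized function of $x_1,\dots,x_N$, the set $D$, and the sampled $y_t$. It may depend on $n$, $B$ and $d$, but it is not given weights, strata or cluster identifiers. This includes estimators that first estimate the weights from the data.

Fix $d\ge11$ and take $\mu$ from (3). Let $\mathcal C(n,B)$ consist of all populations and designs, with any $N$ and $p$, that satisfy (C1)–(C3), have $\mathcal B(w)\le B$, and have expected sample size between $n$ and $3n$.

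**Theorem 4.1** *There are $c>0$ and $n_0$, depending only on $\sigma_\gamma$, such that the following hold for $n\ge n_0$, $1\le B\le n^{1/2}$ and every design-blind estimator $\hat Y$.*

*(a) For some member of $\mathcal C(n,B)$,*

$$P\{|\hat Y-\bar Y|\ge c(B^2/n)^{1/3}\}\ge1/3.$$

*(b) For some member of $\mathcal C(n,B)$ whose design draws one household uniformly and independently from each stratum, all households having one or two persons,*

$$P\big[|\hat Y-\bar Y|\ge c\{B^2/(n\log n)\}^{1/3}\big]\ge1/3.$$

*In both parts one can take $y_t\in\{-1,0,1\}$ and $p\le n$.*

Together, (6) and part (a) show that the minimax error over $\mathcal C(n,B)$, at any fixed confidence level above $2/3$, has the exact order $(B^2/n)^{1/3}$. The BNN with fixed $\sigma^2$ attains it.

The construction rests on the ratio bias of Hartley and Ross (1954). Suppose that cells with larger sample means tend to have larger sample counts. This may be because those cells were oversampled, in which case one should poststratify. It may instead be because counts and means have correlated sampling errors, in which case poststratification is biased. We arrange for the two explanations to give the same distribution of the data.

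**Remark 4.2** The exponent $1/3$ does not require many auxiliary variables. For $B=1$ the examples can be recoded with at most $\log_2n$ binary variables, so that their weights satisfy Corollary 3.2 with $A,k,R=O(\log n)$.

## 5. DISCUSSION

A suitably scaled BNN is design consistent without a correct model and without the weights, and no design-blind method has a better worst-case rate under our conditions. The proof also covers domain totals: for fixed $|a_t|\le1$, bound (5) holds for $N^{-1}\sum_ta_t\{\hat g(x_t)-y_t\}$ with $w$ replaced by $aw$.

Theorem 4.1 also limits interval estimation. A design-blind interval of length $O(n^{-1/2})$, such as one based on the usual regression variance formula, cannot have 95% coverage throughout $\mathcal C(n,1)$ for large $n$.

Our results concern the exact posterior mean and do not address Markov chain convergence. They do not cover $t$ errors, whose likelihood equations balance transformed residuals, or a fixed $\sigma_\beta$. The optimal dependence on $B$ uses $B$ in the prior, and faster rates may be possible for fixed $p$.

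## APPENDIX

For a vector $a$ on the population, write

$$Qa=n^{-1}\sum_t\pi_ta_t,\qquad\hat Qa=n^{-1}\sum_{t\in D}a_t,\qquad G=\hat Q-Q.$$

Products of vectors are pointwise, so $Q(wa)=N^{-1}\sum_ta_t$. We first record two formulas.

**Formula A.1** (Entropy inequality) For probability laws $\Pi'$ and $\Pi$, the Donsker–Varadhan inequality states that $E_{\Pi'}F\le{\rm KL}(\Pi'\|\Pi)+\log E_\Pi e^F$. If $\Pi$ is a Poisson process with intensity $\nu$, and the point process $\Pi'$ has mean measure $\nu'$, this gives

$$\int f\,d\nu'\le{\rm KL}(\Pi'\|\Pi)+\int(e^f-1)\,d\nu. \tag{7}$$

**Formula A.2** Assume (C3). If $Qa^2\le A$ and $\hat Qa^2\le A$ on an event $\mathcal E$, then

$$E\{1_{\mathcal E}\exp(\theta nGa)\}\le\exp(2dAn\theta^2),\qquad\theta\in\mathbb R. \tag{8}$$

Indeed, write $\theta a=a'+a''$, where $a'$ keeps the entries of absolute value at most $1/d$. Then $|a''|\le d(a'')^2$, so $Ga''\le d(\hat Q+Q)(a'')^2$. Applying (C3) to $a'$ gives (8).

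### Proof of Theorem 2.1

The estimator is translation equivariant, so assume $\bar Y=0$. Then $Qy^2\le d$. Put $s=\sigma_\beta$, $v=ns^2$ and $\tau=\sigma^{-2}$. Constants $c,C$ depend only on $d$ and $\delta$. We bound the error of the posterior mean given $\tau$, simultaneously for all permitted $\tau$. Averaging over the posterior of $\tau$ then proves the theorem.

Under the prior $\Pi$, the pairs $(\beta_j,\phi_j)$ form a Poisson process with intensity $\nu_0=\lambda N(0,s^2)\otimes\mu$. Let $u=\sum_j\beta_j\phi_j$. Integrating out $\alpha$ gives the posterior

$$d\hat\Pi\propto e^{-\Phi(u)}d\Pi,\qquad\Phi(u)=\frac{n\tau}{2}\min_\alpha\hat Q(y-\alpha-u)^2.$$

Let $\hat E$ denote posterior expectation, $\hat\nu$ the mean measure of $\hat\Pi$, and $e=y-\hat Eg$ the residual vector. The flat prior on $\alpha$ gives $\hat Qe=0$. Hence

$$\bar Y-\bar y_{\rm BNN}=Q(we)=\hat Q(we)-G(we). \tag{9}$$

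**Step 1: Calibration in the sample.** Suppose that $D$ is nonempty and $\hat Q1+\hat Qy^2\le C$. By Jensen's inequality,

$${\rm KL}(\hat\Pi\|\Pi)+\hat E\Phi=-\log E_\Pi e^{-\Phi}\le\frac{n\tau}2(\hat Qy^2+\lambda s^2\hat Q1)\le Cn.$$

Convexity of $\Phi$, and (7) with $f=1+\beta^2/(4s^2)$, now give

$$\hat Qe^2\le C,\qquad\hat EM\le Cn,\qquad\int\beta^2d\hat\nu\le Cv. \tag{10}$$

Let $L$ be the likelihood. Since $M\lambda^M/M!=\lambda\cdot\lambda^{M-1}/(M-1)!$, we have the birth identity

$$\hat EM=\int\hat E\,\frac{L(g+\beta\phi)}{L(g)}\,d\nu_0.$$

The logarithm of the ratio is affine in $g$. By Jensen's inequality and $|\phi|\le1$,

$$\hat EM\ge\int\exp\{n\tau\beta\hat Q(e\phi)-\tau|D|\beta^2/2\}\,d\nu_0=\frac{\lambda}{\sqrt\rho}\int\exp\Big[\frac{\{n\tau s\hat Q(e\phi)\}^2}{2\rho}\Big]d\mu,$$

where $1\le\rho=1+\tau|D|s^2\le C$. By (10), the last integral is at most $C$. The entropy inequality therefore gives

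$$(ns)^2\int\{\hat Q(e\phi)\}^2d\kappa\le C\{1+{\rm KL}(\kappa\|\mu)\}$$

for every $\kappa$. Using $\hat Qe=0$ and the Cauchy–Schwarz inequality in (4), we obtain

$$|\hat Q(\tilde we)|\le C\,\mathcal B(\tilde w)/(ns). \tag{11}$$

**Step 2: A population network.** Fix $\tau_0\in[1/d,d]$. For a vector $r$, put $z(\phi)=n\tau_0sQ(r\phi)$. Choose $r$ to minimize the smooth coercive function

$$\frac{n\tau_0}2Q(y-r)^2+\lambda\int e^{z^2/2}d\mu\qquad\text{subject to }Qr=0.$$

Let $\Pi_*$ be the Poisson process with intensity

$$d\nu=\exp\{n\tau_0\beta Q(r\phi)\}\,d\nu_0,$$

and let $u_*=\int\beta\phi\,d\nu$ be the mean of $u$ under $\Pi_*$. None of these objects depends on the sample. Note that $d\Pi_*/d\Pi\propto\exp\{n\tau_0Q(ru)\}$, and that under $\nu$ the law of $\beta$ given $\phi$ is $N(sz,s^2)$.

The first-order condition says that $y-r-u_*$ is constant. Therefore

$$0\le\int z^2d\nu=n\tau_0Q(ru_*)=n\tau_0Q\{r(y-r)\}\le Cn,$$

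which also gives $Qr^2\le Qy^2\le d$. Comparing the minimum with the value at $r=0$ shows that $\nu$ has mass at most $Cn$. Thus

$$\int\beta^2d\nu=s^2\int(1+z^2)\,d\nu\le Cv,\qquad\|u_*\|_\infty\le C\sqrt{nv}. \tag{12}$$

**Step 3: A favourable event.** Let $\mathcal T=\{\tau\}$ if $\tau$ is fixed. Otherwise let $\mathcal T$ be a grid in $[1/d,d]$ with spacing $n^{-1/2}$. Choose $q=C\ell\ge1$ so that $|\mathcal T|e^{-q}\le\delta/30$. We claim that, with probability at least $1-\delta$, the following hold for all $\tau_0\in\mathcal T$.

(i) $\hat Q1+\hat Qy^2\le C$ and $\hat Q(w-\tilde w)^2\le C\|w-\tilde w\|_N^2$.

(ii) $\hat Qr^2\le C$.

(iii) $|Ga|\le C\sqrt{\ell/n}$ for $a=1,w,r,wr$.

(iv) For $a=2dr,\,w,\,-w$ and every point process $\Pi'$ with finite mean measure $\nu'$ satisfying $\int\beta^2d\nu'<\infty$,

$$nG\Big(a\int\beta\phi\,d(\nu'-\nu)\Big)\le{\rm KL}(\Pi'\|\Pi_*)+Cn\ell\Big(v+\int\beta^2d\nu'\Big).$$

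By Markov's inequality, (i) fails with probability at most $\delta/2$.

For (ii), put $g_*=y-r$. It differs from $u_*$ by a constant, and $Qg_*^2\le4d$. By (12) and $\ell v\le d$, we have $\|g_*\|_\infty^2\le S$ with $S=Cn/\ell$. Condition (C3) with $a=g_*^2/(dS)$ gives

$$P(Gg_*^2>4d+\theta)\le\exp\{-\theta n/(dS)\}.$$

This is at most $e^{-q}$ for a large constant $\theta$. Outside this event, (i) implies (ii).

On (i) and (ii), Formula A.2 shows that each bound in (iii) fails with probability at most $2e^{-q}$.

For (iv), let $\mathcal E$ be the event on which (i) and (ii) hold. Put $X=n\beta G(a\phi)$. By (8), $E(1_{\mathcal E}e^{\theta X})\le e^{\theta^2\omega}$ for all $\theta$, where $\omega=Cn\beta^2$. Set $f=X-2q\omega$. In terms of $L^j$ norms under the design,

$$\|1_{\mathcal E}e^f\|_{2q}\le1,\qquad\|1_{\mathcal E}f\|_{4q}\le C(\sqrt{q\omega}+q\omega).$$

We have $0\le e^f-1-f\le(1+e^f)\min(|f|,f^2)$. Apply Hölder's inequality, using $|f|$ when $q\omega\ge1$ and $f^2$ otherwise, to get

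$$\|1_{\mathcal E}(e^f-1-f)\|_q\le Cq\omega.$$

Let $W=\int(e^f-1-f)\,d\nu$. Minkowski's inequality and (12) give $\|1_{\mathcal E}W\|_q\le Cqnv$. Hence, with a larger constant, $1_{\mathcal E}W\le Cqnv$ except with probability $e^{-q}$. By (7),

$$\int X\,d(\nu'-\nu)\le{\rm KL}(\Pi'\|\Pi_*)+W+2q\int\omega\,d\nu'.$$

Since $W$ does not depend on $\Pi'$, this proves (iv).

The total failure probability is at most $\delta/2+12|\mathcal T|e^{-q}<\delta$. We work on the favourable event from now on. For $n\ge C$, (iii) gives $\hat Q1\ge1/2$, so Step 1 applies.

**Step 4: The posterior is close to the population network.** Given $\tau$, take a nearest $\tau_0\in\mathcal T$. Put

$$h=u-u_*,\qquad\bar h=\hat Eh=\int\beta\phi\,d(\hat\nu-\nu),\qquad H={\rm KL}(\hat\Pi\|\Pi_*).$$

The divergence $H$ is finite by Step 1. The inequality $e^{b-b^2}\le1+b+b^2$ holds for all real $b$. Apply (7) with $f=b-b^2$ and $b=\theta\beta\phi(x_t)$. By (10) and (12), $\theta\bar h_t\le H+C\theta^2v$ for all $\theta$. Consequently

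$$\|\bar h\|_\infty\le C\sqrt{Hv}. \tag{13}$$

Next, $d\hat\Pi/d\Pi_*\propto e^{-F}$ with $F=\Phi(u)+n\tau_0Q(rh)$, so Jensen's inequality gives $H\le E_{\Pi_*}F-\hat EF$. Let $\bar r=\hat Qr/\hat Q1$. Since $y-u_*-r$ is constant,

$$F=\text{constant}-n\tau\hat Q\{(r-\bar r)h\}+n\tau_0Q(rh)+\frac{n\tau}2\min_\alpha\hat Q(h-\alpha)^2.$$

Under $\Pi_*$, each $h_t$ has mean zero and variance at most $Cv$. The last term of $F$ is nonnegative. Therefore

$$H\le n\tau G(r\bar h)+n(\tau-\tau_0)Q(r\bar h)-n\tau\bar r\,\hat Q\bar h+Cnv.$$

By (iv) with $a=2dr$, the first term is at most $H/2+Cn\ell v$. Since $|\tau-\tau_0|\le n^{-1/2}$ and $\hat Qr=Gr$, the next two are at most $C\sqrt{n\ell}\,\|\bar h\|_\infty$ in absolute value. With (13) this gives

$$H\le H/2+C\sqrt{n\ell vH}+Cn\ell v.$$

It follows that $H\le Cn\ell v$. Using (13), and (iv) with $a=\pm w$, we obtain

$$\|\bar h\|_\infty\le C\sqrt{n\ell}\,v,\qquad|G(w\bar h)|\le C\ell v. \tag{14}$$

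**Step 5: Conclusion.** We have $e=r-\bar h-c_1$, where $c_1=\hat Q(r-\bar h)/\hat Q1$ satisfies $|c_1|\le C+\|\bar h\|_\infty$. By (iii) and (14),

$$|G(we)|\le|G(wr)|+|G(w\bar h)|+|c_1||Gw|\le C(\sqrt{\ell/n}+\ell v).$$

By (10), (11) and (i),

$$|\hat Q(we)|\le C\{\mathcal B(\tilde w)/(ns)+\|w-\tilde w\|_N\}.$$

Substitution in (9) proves (5). ∎

### Proof of Corollaries 3.1 and 3.2

Consider a network as in Corollary 3.2. Since tanh is odd, we may take all $c_j\ge0$. For $0<\varepsilon\le1$, let $\kappa_j$ be $\mu$ conditioned on having the connections of unit $j$, with each weight and the bias within $\varepsilon/(k+1)$ of its value in that unit. A unit drawn from $\kappa_j$ is uniformly within $\varepsilon$ of unit $j$. The conditioning event has probability at least

$$e^{-1}(p+1)^{-k}\{c\,\varepsilon(k+1)^{-1}e^{-CR^2}\}^{k+1}.$$

Mix the $\kappa_j$ in proportion to the $c_j$. By convexity of KL, the resulting $\tilde w$ satisfies

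$$\|w-\tilde w\|_\infty\le A\varepsilon,\qquad\mathcal B(\tilde w)\le CA[k\{R^2+\log(2p/\varepsilon)\}]^{1/2}. \tag{15}$$

Taking $\varepsilon=1/n$ and applying (5) proves Corollary 3.2.

For Corollary 3.1, fix $\varepsilon'>0$. Networks with tanh units are uniformly dense in the continuous functions on the cube (Hornik, Stinchcombe and White 1989). By the Arzelà–Ascoli theorem, finitely many networks approximate all of $\mathcal W$ within $\varepsilon'$. By (15), each $w\in\mathcal W$ is within $2\varepsilon'$ of some $\tilde w$ whose complexity is bounded independently of $w$, $n$ and the population. The right side of (5) then has upper limit at most $2C\varepsilon'$, and $\varepsilon'$ is arbitrary. ∎

### Proof of Theorem 4.1

Constants now depend only on $\sigma_\gamma$. Put $\Gamma=1$ in part (a) and $\Gamma=\log n$ in part (b). Let $m$ be the smallest perfect square not less than $C_1(n\Gamma/B^2)^{1/3}$, where $C_1\ge1$ is a large constant. Let $K$ be the smallest power of two with $7mK\ge n$. Then $K/m\to\infty$ uniformly in $B$, and $9mK\le3n$ for large $n$.

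The population has $K$ cells of a common size $N_0$. Take $p=K$, and give the units in the $j$th cell the $j$th row of a Hadamard matrix as their auxiliary vector.

**The data.** Independently for each cell, draw independent symmetric integer variables $U$ and $\xi$, specified below. Put $Z=U+\xi$ and $\eta=E(\xi\mid Z)$. They will satisfy

$$\begin{gathered}|\xi|\le m,\qquad P(|U|>m)\le2n^{-2},\qquad m/2\le E\xi^2\le m,\\ Z\eta\ge0,\qquad E\eta^2\le C\Gamma,\qquad E(Z\eta)^2\le Cm^2.\end{gathered} \tag{16}$$

When $|Z|\le2m$, the numbers of sampled units in the cell with $y=0,1,-1$ are

$$n_0=2m+\xi,\qquad n_+=3m+Z,\qquad n_-=3m-Z. \tag{17}$$

Given these counts, the labels of the sampled units are uniformly random.

**Two explanations.** In scenario A, the values $U$, with all $|U|\le m$, fix the population and design. In scenario B they are fixed by the values $Z$, with all $|Z|\le2m$. In each scenario the design generates (17) from its conditional law and gives all units of a cell the same inclusion probability. Explicit designs are given below.

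The proportions of the three values in a cell must then be proportional to the expected counts. We choose $N_0$ to clear all denominators. Relabelling the units of each cell at random, together with the design, gives the labels the required law.

The expected sample size in a cell is $8m$ in scenario A and $8m+\eta$ in scenario B. The cell means are $U/(4m)$ and $2Z/(8m+\eta)$. Writing "ave" for the average over cells, we get

$$\bar Y_A-\bar Y_B={\rm ave}\Big\{\frac{Z\eta}{4m(8m+\eta)}-\frac{\xi}{4m}\Big\}\ge\frac{{\rm ave}(Z\eta)}{36m^2}-\frac{{\rm ave}(\xi)}{4m}.$$

Now $E(Z\eta)=E\xi^2\ge m/2$, and ${\rm ave}(\xi)$ has variance at most $m/K\to0$. By (16) and the Chebyshev and Markov inequalities, for large $n$ the event

$$\max|U|\le m,\qquad{\rm ave}(\eta^2)\le C\Gamma,\qquad\bar Y_A-\bar Y_B\ge\frac1{200m} \tag{18}$$

has probability at least $0.8$.

**The weights.** In both scenarios (C1) holds, and the expected sample size lies in $[n,3n]$. In scenario A, $w=1$. In scenario B, $w=\bar n/(8m+\eta)$ with $\bar n={\rm ave}(8m+\eta)$, so $7/9\le w\le9/7$. Expanding in the columns of the Hadamard matrix gives

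$$w_t=\frac{\bar n}{8m}+\sum_ib_ix_{ti},\qquad\|b\|_2^2\le\frac{{\rm ave}(\eta^2)}{m^2}.$$

Suppose $b\ne0$, since otherwise $\mathcal B(w)=0$. Let $\kappa_i$ be $\mu$ conditioned on input $i$ being the only one connected, with a weight of the same sign as $b_i$. These events are disjoint and have probability at least $1/(4eK)$. By symmetry of the bias,

$$\int\phi(x_t)\,d\kappa_i=c_\gamma\,{\rm sign}(b_i)\,x_{ti},\qquad c_\gamma=E\tanh(\gamma_0+|\gamma_1|)>0.$$

For $\kappa=\sum_i|b_i|\kappa_i/\|b\|_1$, the inequality $1+\log x\le x$ gives $1+{\rm KL}(\kappa\|\mu)\le4eK\|b\|_2^2/\|b\|_1^2$. Hence, whenever ${\rm ave}(\eta^2)\le C\Gamma$,

$$\mathcal B(w)\le C\sqrt K\,\|b\|_2\le C(n\Gamma/m^3)^{1/2}\le B/2, \tag{19}$$

provided $C_1$ is large.

**The error bound.** On (18), $\hat Y$ misses $\bar Y_A$ or $\bar Y_B$ by at least $1/(400m)$. So one of the following events has probability at least $0.4$:

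- all $|U|\le m$, and $\hat Y$ misses $\bar Y_A$;
- all $|Z|\le2m$, ${\rm ave}(\eta^2)\le C\Gamma$, and $\hat Y$ misses $\bar Y_B$.

Condition on the relabelling, and on the $U$'s in the first case or the $Z$'s in the second. This gives a fixed population and design for which the miss has probability at least $0.4$. Since $1/m\ge c\{B^2/(n\Gamma)\}^{1/3}$, it remains to specify $U$, $\xi$ and the designs, and to verify (16) and (C3).

**Part (a).** Write $m=J^2$. Let $\xi=\pm J$ with equal probabilities, and let

$$P(U=Jj)=p_j=c_J^2(J+1-|j|)^2,\qquad|j|\le J,$$

with $p_j=0$ otherwise. Here $c_J^{-2}\ge2J^3/3$. At $Z=Jj$ we have $\eta=J(p_{j-1}-p_{j+1})/(p_{j-1}+p_{j+1})$. Thus $Z\eta\ge0$ and

$$E\eta^2\le J^2\sum_j\big(\sqrt{p_{j-1}}-\sqrt{p_{j+1}}\big)^2\le4J^2(2J+3)c_J^2\le30.$$

Since $|Z|\le2m$, (16) follows.

Divide each cell into three strata according to $y$. Independently across cells, the design draws $\xi$ from its conditional law and takes simple random samples of the sizes (17). Each size $n_h$ and its expectation $\lambda_h$ lie in $[m,5m]$, and $|n_h-\lambda_h|\le2J$.

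Let $|a|\le1$, and let $\bar a_h$ and $\overline{a_h^2}$ be the stratum means of $a$ and $a^2$. Sampling without replacement has a moment generating function no larger than sampling with replacement (Hoeffding 1963, Theorem 4). Given $\xi$, the logarithm of that function for the sample total in stratum $h$ is therefore at most $n_h(\bar a_h+\overline{a_h^2})$. The variable $\sum_h(n_h-\lambda_h)\bar a_h$ has mean zero and is bounded by $2J\sum_h|\bar a_h|$. By Hoeffding's lemma, the log moment generating function of the centred cell total is at most

$$5\sum_h\lambda_h\overline{a_h^2}+6J^2\sum_h\overline{a_h^2}\le11\sum_h\lambda_h\overline{a_h^2}.$$

This is (C3) with $d=11$.

**Part (b).** Let $T=\lfloor m^2/(2\log n)\rfloor$. Take $m+\xi\sim{\rm Bin}(2m,1/2)$ and $T+U\sim{\rm Bin}(2T,1/2)$. Hoeffding's inequality gives $P(|U|>m)\le2n^{-2}$. Also $\eta=mZ/(m+T)$, so

$$E\eta^2=\frac{m^2}{2(m+T)}\le\log n,\qquad E(Z\eta)^2\le\frac{3m^2}4.$$

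Thus (16) holds. Give all strata within a cell the same number of households, and describe a household by its $y$ values.

In scenario A, use $2m$ strata in which half of the households are $\{1,0\}$ and half are $\{-1\}$. Add $m$ strata of households $\{0\}$, $2m+U$ strata of households $\{1\}$, and $2m-U$ strata of households $\{-1\}$.

In scenario B, the law of $m+\xi$ given $Z$ is hypergeometric. It is therefore the law of a sum of $2m$ independent Bernoulli variables, with means $q_i$ say (Vatutin and Mikhailov 1982). For $i=1,\dots,2m$, let a fraction $q_i$ of the households in stratum $i$ be $\{(-1)^i,0\}$, and let the rest be $\{(-1)^i\}$. Add $m$ strata of households $\{0\}$, $2m+Z$ strata of households $\{1\}$, and $2m-Z$ strata of households $\{-1\}$.

Drawing one household per stratum produces (17) in both scenarios, and (C3) holds with $d=4$ by section 2.1. If some $q_i$ are irrational, replace them by nearby rationals before choosing $N_0$. This changes the law of the counts, the means and the weights by arbitrarily small amounts. The change is absorbed by the slack in (19), by the gap between $0.4$ and $1/3$, and by reducing $c$. ∎

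### Proof of Remark 4.2

Index the cells by $x\in\{0,1\}^{p'}$, where $p'=\log_2K$, and use the Walsh–Hadamard matrix. Each column has the form $(-1)^j$, where $j\in\{0,\dots,p'\}$ is a sum of coordinates of $x$.

The function $\psi(j)=\{\tanh(4j+2)-\tanh(4j-2)\}/2$ is positive, sums to one over the integers, and has $\psi(0)>0.96$. By diagonal dominance, $(-1)^j=\sum_{i=0}^{p'}a_i\psi(j-i)$ on this range, with all $|a_i|\le1.1$. So each column is a network with total output weight $O(p')$ and with input weights and biases $O(p')$. For $B=1$, (19) gives $\|b\|_1\le\sqrt K\|b\|_2\le C$, and the claim follows. ∎
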